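# How Long Is Finite Time? Sharp Sparsity Exponents for Dynamical Sparse Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract**—Yu, Zheng and Barbot accelerate the Locally Competitive Algorithm (LCA) by raising the residual of each node to a power $\alpha\in(0,1)$. We ask how the settling time of this network grows with the sparsity $s$. For bounded amplitudes and a restricted isometry constant $\delta\le 1/2$, we prove that the worst-case settling time grows like $s$ to the power
$$\frac{\alpha(1-\alpha)}{2}+\Theta\big(\delta^{2\alpha/(2-\alpha)}\big),$$
with an upper bound that does not involve the signal length. Both terms are sharp. The leading term is smaller than earlier estimates suggest, but it survives as the dictionary approaches orthogonality. We also prove that no componentwise nonlinearity gives a settling time independent of $s$. The best possible order is $\log s$, and adding a linear term attains it.

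**Index Terms**—Sparse Recovery, Locally Competitive Algorithm, Finite-time Convergence, Settling Time, Restricted Isometry Property

## I. INTRODUCTION

Sparse Recovery (SR) estimates a sparse vector $x\in\mathbb R^N$ from $y=\Phi x+\varepsilon\in\mathbb R^M$, commonly by computing
$$x^*\in\arg\min_x\ \tfrac12\|y-\Phi x\|_2^2+\lambda\|x\|_1 .\tag{1}$$
The LCA [1] solves (1) with an analog network that has one node per coefficient. Under the Restricted Isometry Property (RIP), few nodes become active and the convergence is exponential [2]. To reach $x^*$ in finite time, Yu, Zheng and Barbot [3] pass the residual of each node through $[r]^\alpha=|r|^\alpha\operatorname{sgn}r$. Later work proposes fixed-time systems for the same problem [4]–[6].

### A. Known Settling-time Estimates

If a Lyapunov function satisfies $\dot V\le-cV^b$ with $0<b<1$, it vanishes by time $V(0)^{1-b}/(c(1-b))$ [7]. In [3, Eq. (19)], this principle gives an estimate proportional to $E_0^{(1-\alpha)/2}$, where $E_0$ is an initial energy. The prefactor is not explicit and involves $N/s$. For $s$ coefficients of unit size, the estimate suggests growth like $s^{(1-\alpha)/2}$.

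The same nonlinearity appears in the Powerball flow $\dot x=-[\nabla f(x)]^\alpha$. The bound in [8, Prop. 1] is proportional to $\|\nabla f(x(0))\|_{1+\alpha}^{1-\alpha}$, which gives the exponent $(1-\alpha)/(1+\alpha)$. Neither estimate comes with a lower bound.

### B. Motivations

The appeal of such a network is that all its nodes work at once. If $\Phi$ is orthogonal, the errors obey the separate equations $\dot z_i=-[z_i]^\alpha$. Errors of size at most one then vanish by time $1/(1-\alpha)$, however many there are. Since the RIP expresses near-orthogonality, it is natural to ask: *does the settling time remain independent of $s$ under the RIP, and if not, how does it grow?*

To our knowledge this question has not been studied. For $\alpha=1/2$, the value used in most simulations of [3], the estimates above give the exponents $1/4$ and $1/3$, while the orthogonal case suggests $0$. The answer is $1/8+\Theta(\delta^{2/3})$.

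Section II states the results, and Section III proves the main one. Section IV relates it to earlier work. Section V treats general nonlinearities, and Section VI concludes.

## II. SPARSE RECOVERY VIA COMPONENTWISE DYNAMICAL SYSTEMS

### A. Preliminaries

A *law* is a continuous, odd, strictly increasing function $\varphi:\mathbb R\to\mathbb R$, applied entrywise. We study the network started at rest,
$$\dot u=-\varphi\big(u+(\Phi^T\Phi-I)a-\Phi^Ty\big),\qquad a=T_\lambda(u),\qquad u(0)=0,\tag{2}$$
where $T_\lambda(u)=\max(|u|-\lambda,0)\operatorname{sgn}u$. The law $\varphi(r)=r$ gives the LCA, and $\varphi(r)=[r]^\alpha$ gives the system of [3]. At an equilibrium $u^*$, the output $a^*=T_\lambda(u^*)$ solves (1).

Let $r$ be the argument of $\varphi$ in (2). The cost in (1), evaluated at $a(t)$, has derivative $-\sum_{|u_i|>\lambda}r_i\varphi(r_i)\le0$ almost everywhere. Hence solutions are bounded and exist for all time. We do not need them to be unique. The *settling time* of a solution is
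$$t_f=\inf\{t:\ u(t')=u^*\text{ for all }t'\ge t\}.$$

The RIP of order $n$ with constant $\delta$ means that $\big|\|\Phi v\|_2^2-\|v\|_2^2\big|\le\delta\|v\|_2^2$ for all $v$ with at most $n$ nonzero entries.

**Assumption 1.** *The columns of $\Phi$ have unit norm. There are an equilibrium $u^*$ with $\|u^*\|_\infty\le1$ and a margin $\eta\in(0,\lambda]$ such that:*

1. *the set $S=\{i:|u_i^*|>\lambda-\eta\}$ has at most $s$ elements;*
2. *$\Phi$ satisfies the RIP of order $2k$ with constant $\delta$, where $k=\lceil s(2+1/\eta)^3\rceil$.*

**Remark 1.** The condition $\|u^*\|_\infty\le 1$ fixes the unit of amplitude. For the law $[\cdot]^\alpha$, multiplying $y$ and $\lambda$ by $A$ multiplies all times by $A^{1-\alpha}$. Lemma 6 shows that item 1 holds with $\eta=\lambda/2$ in the usual noisy model. For a fixed margin the required RIP order is $O(s)$, as in [2, Thm. 3], where the order also grows with the ratio of amplitude to threshold.

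### B. Main Results

Let $\mathcal T_\varphi(s,\delta)$ be the supremum of $t_f$ over all $(M,N,\Phi,y,\lambda)$ satisfying Assumption 1 and all solutions of (2). Let $\mathcal A_\varphi(s,\delta)$ be the corresponding supremum of the peak error $\sup_t\|u(t)-u^*\|_\infty$.

**Theorem 1.** *Let $\varphi=[\cdot]^\alpha$ with $0<\alpha<1$, and put*
$$\gamma=\frac{\alpha(1-\alpha)}2,\qquad \sigma=\frac{2\alpha}{2-\alpha}.$$
*For all $s\ge1$ and $0<\delta\le1/2$,*
$$c'\,s^{\gamma+c\delta^\sigma}\le\mathcal T_\varphi(s,\delta)\le C\,s^{\gamma+C\delta^\sigma},$$
$$c'\,s^{\alpha/2+c\delta^\sigma}\le\mathcal A_\varphi(s,\delta)\le C\,s^{\alpha/2+C\delta^\sigma}.$$
*Moreover, $\mathcal T_\varphi(s,\delta)\le\frac{25}{1-\alpha}s^{(1-\alpha)/(3-\alpha)}$. The constants $c,C>0$ depend only on $\alpha$, and $c'>0$ depends only on $\alpha$ and $\delta$.*

**Theorem 2.** *Let $s\ge 1$ and $0<\delta\le1/2$. Every law satisfies*
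$$\mathcal T_\varphi(s,\delta)\ge\frac{\log s}{8\,\varphi(1)\log(33/\delta)} .$$
*For $\varphi(r)=[r]^\alpha+[r]^\beta$ with $0<\alpha<1\le\beta\le2$,*
$$\mathcal T_\varphi(s,\delta)\le4\log s+\frac{25}{1-\alpha}.$$

**Remark 2.** We do not use the convergence proof of [3]. The gradient of the function in its Eq. (9) is $\tilde u+\operatorname{diag}((\Phi^T\Phi-I)\mathbf 1)\tilde a$, which in general differs from the vector used in its Eq. (10). Lemma 1 below proves finite-time convergence under Assumption 1 independently.

## III. GROWTH OF THE SETTLING TIME

The proof of Theorem 1 has four parts. We first control the active set. A time-dependent Lyapunov function then gives the upper bounds. Next we introduce dictionaries for which (2) reduces to a system of blocks. Finally, a cascade of blocks gives the lower bounds.

Throughout, $\tilde u=u-u^*$, $\tilde a=a-a^*$ and $e=(\Phi^T\Phi-I)\tilde a$, so that
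$$\dot{\tilde u}=-\varphi(\tilde u+e).$$
The letter $C$ denotes constants that depend only on $\alpha$. We often use
$$\big|[v]^\alpha-[v']^\alpha\big|\le2|v-v'|^\alpha .\tag{3}$$

### A. Control of the Active Set

For $i\in S$, put $w_i=|\tilde u_i|$. For $i\notin S$, let $w_i$ be the distance from $u_i$ to the segment joining $0$ and $u_i^*$. Then:

- $|\tilde a_i|\le w_i$ and $|\tilde u_i|\le w_i+1$ for all $i$;
- $w_i(0)\le1$ on $S$, and $w_i(0)=0$ off $S$;
- if $i\notin S$ and $w_i\le\eta$, then $\tilde a_i=0$.

Moreover, almost everywhere,
$$\dot w_i\le-\varphi(w_i-|e_i|).\tag{4}$$
Indeed, where $w_i>0$ we have $|\tilde u_i|\ge w_i$ and $\dot w_i=\operatorname{sgn}(\tilde u_i)\dot u_i$. On the set where $w_i=0$, we have $\dot w_i=0$ almost everywhere.

Let $K=K(t)$ index the $\min(k,N)$ largest entries of $w$, and define
$$R^2=\sum_{i\in K}w_i^2,\qquad Q=\sum_{i\in K}\psi(w_i),\qquad \psi(w)=\int_0^w\frac{v^2}{\varphi(v)}\,dv .$$
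A sum over $K$ of an increasing $C^1$ function of $w_i$ is the maximum of finitely many sums over fixed index sets. It is therefore locally Lipschitz in $t$, and for almost every $t$ it may be differentiated with $K$ held fixed.

**Lemma 1.** *Let $\varphi$ be $[r]^\alpha$ or $[r]^\alpha+[r]^\beta$, with $0<\alpha\le1\le\beta\le2$. Let Assumption 1 hold with $\delta\le1/2$. Then, almost everywhere,*
$$\|e_K\|_2\le\delta R,\qquad \dot Q\le-R^2/8 .\tag{5}$$
*If $\alpha<1$, then for every $t\ge0$,*
$$t_f\le t+\frac{24\,Q(t)^{(1-\alpha)/(3-\alpha)}+1}{1-\alpha}.\tag{6}$$

*Proof.* We first show that, for $w,f\ge0$,
$$\psi'(w)\,\varphi(w-f)\ge\tfrac12(w^2-3f^2).\tag{7}$$
The case $w=0$ is trivial. For $w>0$ we use that $\varphi(v)/v^2$ is nonincreasing on $(0,\infty)$. If $f\le w$, the left side is at least $(w-f)^2\ge w^2/2-f^2$. If $f>w$, it is at least $-w^2\varphi(f)/\varphi(w)\ge-f^2$. Both bounds imply (7).

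Suppose that $Q(t)<(k-s)\psi(\eta)$. Then fewer than $k-s$ entries of $w$ reach $\eta$. Hence $\tilde a$ is $k$-sparse and $\|\tilde a\|_2\le R$. The RIP on $K\cup\operatorname{supp}\tilde a$ gives $\|e_K\|_2\le\delta R$. By (4) and (7),
$$\dot Q\le-\tfrac12(1-3\delta^2)R^2\le-R^2/8 .$$

Since $\varphi$ is increasing, a change of variable gives $\psi(1)\le\max(1,\eta^{-3})\psi(\eta)$. Thus $Q(0)\le s\psi(1)<(k-s)\psi(\eta)$. The function $Q$ cannot increase while it is below this level, so it stays below it. This proves (5).

Now let $\alpha<1$. From $\varphi(v)\ge v^\alpha$ we get $Q\le\sum_Kw_i^{3-\alpha}\le R^{3-\alpha}$, so $\dot Q\le-Q^{2/(3-\alpha)}/8$. Starting from time $t$, the function $Q$ therefore vanishes within time $24Q(t)^{(1-\alpha)/(3-\alpha)}/(1-\alpha)$. From then on $w=0$, $e=0$ and $|\tilde u_i|\le1$. The nodes are decoupled and settle within a further time $1/(1-\alpha)$. ∎

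### B. Upper Bound

Let $\varphi=[\cdot]^\alpha$ with $\alpha<1$, so that $Q=\sum_Kw_i^{3-\alpha}/(3-\alpha)$. Inputs that are bounded in $\ell_2$ produce velocities that are bounded in $\ell_{2/\alpha}$. This leads us to set
$$p=\frac2\alpha,\qquad \kappa=(16p)^{1-p},\qquad \mu=32p^2(2\delta^2)^{1/(p-1)}\le64p^2\delta^\sigma,$$
and, with $\tau=1+t$,
$$P=\frac1p\sum_{i\in K}w_i^p,\qquad V=P+16\kappa\,\tau^{p-1}Q .$$

**Lemma 2.** *Under Assumption 1 with $0<\delta\le1/2$, we have $V(t)\le s\,\tau^\mu$ for all $t\ge 0$.*

*Proof.* For $w,f\ge0$,
$$2w^{p-1}f^\alpha\le\frac{\mu}{\tau}\frac{w^p}{p}+\frac{\kappa}{\delta^2}\tau^{p-1}f^2,\tag{8}$$
$$16p\kappa\,\tau^{p-2}w^{3-\alpha}\le\kappa\tau^{p-1}w^2+w^{p-1+\alpha}.\tag{9}$$
In (8), the first term on the right suffices if $2f^\alpha\le\mu w/(p\tau)$. Otherwise $w<2p\tau f^\alpha/\mu$, and the second term suffices because $2(2p/\mu)^{p-1}=\kappa/\delta^2$.

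In (9), the first term suffices if $16pw^{1-\alpha}\le\tau$. Otherwise the second suffices, because $p>2$ and $(p-2)(1-\alpha)+3-\alpha=p-1+\alpha$.

Put $U=\sum_Kw_i^{p-1+\alpha}$. By (3) and (4), $\dot w_i\le-w_i^\alpha+2|e_i|^\alpha$. Hence (5) and (8) give
$$\dot P\le-U+\frac\mu\tau P+\kappa\tau^{p-1}R^2 ,$$
while (5) and (9) give
$$\frac{d}{dt}\big(16\kappa\tau^{p-1}Q\big)\le U+\kappa\tau^{p-1}R^2-2\kappa\tau^{p-1}R^2 .$$
Adding these yields $\dot V\le\mu V/\tau$. Finally, $V(0)\le s(1/p+8\kappa)\le s$. ∎

*Proof of the upper bounds in Theorem 1.* Taking $t=0$ in (6) gives
$$t_f\le\frac{25}{1-\alpha}s^{(1-\alpha)/(3-\alpha)}\le Cs .$$
If $\gamma\mu>1/2$, then $\mu>1$, and this already gives $t_f\le Cs^{\gamma+\mu}$.

Otherwise choose $t$ so that $\tau=s^{\gamma/(1-\gamma\mu)}$, which is at most $s^{\gamma+\mu}$. Since
$$\frac1\gamma=p-1+\frac{3-\alpha}{1-\alpha},$$
Lemma 2 gives $16\kappa Q(t)\le s\tau^{\mu+1-p}=\tau^{(3-\alpha)/(1-\alpha)}$. By (6), $t_f\le C\tau\le Cs^{\gamma+\mu}$.

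For the peak error, Lemma 2 and $t_f\le Cs$ give
$$|\tilde u_i|\le1+\big(ps(1+t_f)^\mu\big)^{\alpha/2}\le Cs^{\alpha/2+\mu}.\qquad∎$$

### C. Block Dictionaries

Split the nodes into blocks of sizes $n_0,\dots,n_J$, and let $v_j$ be the indicator of block $j$, scaled to unit norm. Take a symmetric matrix $W$ with zero diagonal and $\|W\|_2\le\delta<1$, numbers $\xi_j\in[0,1]$, and $\lambda>0$. Define
$$\Phi=\Big(I-\sum_{j,l}W_{jl}v_jv_l^T\Big)^{1/2},\qquad u_i^*=-\xi_j\ \text{ for $i$ in block }j .$$
As $\Phi$ is invertible, we can choose $y$ so that $u^*$ is an equilibrium. The columns of $\Phi$ have unit norm, and the RIP holds at every order with constant $\delta$. So Assumption 1 holds with $\eta=\lambda$ for any $s\ge\sum_{j:\xi_j>0}n_j$.

**Lemma 3.** *For every law and every solution, $\tilde u$ and $\tilde a$ are constant on each block. Their values $z_j$ and $b_j$ satisfy*
$$\dot z_j=\varphi\Big(\sum_lW_{jl}\sqrt{n_l/n_j}\;b_l-z_j\Big),\qquad z_j(0)=\xi_j,\tag{10}$$
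*together with $|b_j|\le|z_j|$ and $|b_j-z_j|\le2\lambda$. If $W$ has nonnegative entries and $\xi_j=0$ for $j\ge1$, then $z_j\ge0$, $b_j\ge0$ and $\dot z_j\ge-\varphi(z_j)$ for all $j$ and $t$.*

*Proof.* The vector $e$ is constant on each block. Two nodes of a block thus solve the same equation $\dot z=-\varphi(z+e(t))$ from the same initial value. Since $\varphi$ is increasing, their squared difference is nonincreasing, so they coincide. This gives (10). The bounds on $b_j$ hold because $T_\lambda$ is 1-Lipschitz and $|T_\lambda(v)-v|\le\lambda$.

For the last claim, consider an initial time interval on which $z_j\ge-\lambda$ for all $j\ge1$. There $b_j=T_\lambda(z_j)\ge0$ for $j\ge1$. So $\dot z_0\ge-\varphi(z_0)$, which gives $z_0\ge0$ and $b_0\ge0$. In turn, $\dot z_j\ge-\varphi(z_j)$ and $z_j\ge0$ for all $j$. Hence no $z_j$ ever reaches $-\lambda$. ∎

Two blocks already produce the exponent $\gamma$.

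**Example 1.** Take $\varphi=[\cdot]^\alpha$, $(n_0,n_1)=(s,1)$, $W_{01}=\delta$, $\xi=(1,0)$ and $\lambda=1/8$. Suppose that $h=\delta\sqrt s/8\ge1$.

On $[0,1/2]$, Lemma 3 gives $z_0\ge1/2$ and $b_0\ge1/4$. On this interval $\dot z_1\ge h^\alpha$ whenever $z_1\le h$, so $z_1(1/2)\ge h^\alpha/2$. Afterwards $\dot z_1\ge-z_1^\alpha$, and therefore
$$t_f\ge\frac{(h^\alpha/2)^{1-\alpha}}{1-\alpha}\ge \frac{(\delta/8)^{2\gamma}}{2}\,s^\gamma .$$
A node that starts at its correct value is pushed to a height of order $s^{\alpha/2}$, and the sublinear law brings it back slowly.

### D. Lower Bound

To obtain the correction $\delta^\sigma$, we arrange blocks of decreasing size in layers of $L$ blocks each. The blocks discharge one at a time, and each one pushes all the blocks of the next layer.

With couplings of size $\omega$, the pushes add up to a gain of about $L\omega^\alpha$ per layer. If all couplings were positive, the coupling matrix would have norm about $L\omega$. We reduce the norm to about $\sqrt L\,\omega$ by inserting a few large negative entries, which the power $\alpha$ suppresses.

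*Constants.* Fix a prime $q$ with $q^{1-\alpha}\ge24$, and put
$$c_1=\frac2{1-\alpha},\qquad c_2=12qc_1,\qquad c_3=1+2c_2,\qquad c_4=2c_1c_3 .$$
Choose $\theta\in(0,1/4]$, and then an integer $\Lambda\ge2$, such that with $B=\Lambda^{(1-\alpha)/2}$,
$$c_4\theta^\alpha\le\frac1{16},\qquad \frac{c_3}{B-1}\le\theta,\qquad \frac{c_4}{B^\alpha-1}\le\frac18 .\tag{11}$$
These constants depend only on $\alpha$. Let $L\ge q$ be the smallest power of $q$ for which $\omega=(4/L)^{1/\alpha}$ satisfies
$$3qBL\omega\le\theta,\qquad 2q\omega\sqrt L\le\delta .\tag{12}$$
Since $L\omega\to0$ as $L\to\infty$ and $\omega\sqrt L=4^{1/\alpha}L^{-1/\sigma}$, we have
$$L\le C\delta^{-\sigma}.\tag{13}$$

*The instance.* Let $\ell\ge0$, $J=(\ell+1)L-1$ and $n_j=\Lambda^{J-j}$. Block $j$ belongs to layer $m(j)=\lfloor j/L\rfloor$. Let $H$ be the $L\times L$ matrix of Lemma 5 in the Appendix. Let $W$ equal $\omega H$ between consecutive layers and zero elsewhere.

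Then $\|W\|_2\le2\omega\|H\|_2\le\delta$. Each row of $W$ has at most $2L$ nonzero entries, each of modulus at most $q\omega$. Put
$$D_0=n_{L-1}^{\alpha/2},\qquad \xi_j=D_0n_j^{-\alpha/2}\ \ (j<L),\qquad \xi_j=0\ \ (j\ge L),\qquad \lambda=\theta\xi_0/2 .$$
Note that $\xi_j\le1$ and that $\lambda$ does not depend on $\ell$.

*Rescaled variables.* Define
$$\rho_j=B^{J-j},\qquad d_j=n_j^{\alpha/2}z_j,\qquad X_j=\sqrt{n_j}\,z_j=\rho_jd_j,\qquad F_j=\sum_lW_{jl}\sqrt{n_l}\,b_l .$$
Equation (10) becomes
$$\dot d_j=[F_j-X_j]^\alpha .\tag{14}$$
On a time interval where $|F_l|\le f$, it follows that almost everywhere
$$\frac{d}{dt}|d_l|\le f^\alpha,\qquad\text{and}\qquad \frac{d}{dt}|X_l|\le-\rho_l(|X_l|-f)^\alpha\ \text{ if }|X_l|>f .\tag{15}$$

*Phases.* Starting from $t_0=0$, define recursively along a given solution
$$Y_j=\rho_jD_{m(j)},\qquad t_{j+1}=t_j+\frac{c_1D_{m(j)}}{Y_j^\alpha},\qquad g_j=d_j(t_j),\qquad D_{m+1}=\frac4L\sum_{j:\,m(j)=m}g_j .$$
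Phase $j$ is the interval $[t_j,t_{j+1}]$. The next lemma shows in particular that each $D_m$ is positive, so the recursion is well defined.

**Lemma 4.** *For $0\le j\le J$:*

- (a) $|g_j-D_{m(j)}|\le D_{m(j)}/2$;
- (b) $|X_l(t_j)|\le\theta Y_j/L$ *for* $l<j$;
- (c) $|d_l(t_j)|\le D_0+\frac{c_2}L\sum_{i<j}D_{m(i)}$ *for* $l>j$.

*In particular, $D_{m+1}\ge2D_m$.*

*Proof.* The claims hold for $j=0$. Assume them for all indices up to some $j<J$, and write $D=D_{m(j)}$ and $Y=Y_j$. By (a), $D_{m+1}\ge2D_m$ for all $m<m(j+1)$. Hence
$$\sum_{i\le j}D_{m(i)}\le2LD,\qquad Y_{j+1}\ge Y/B .\tag{16}$$
Put $f=3q\omega Y$. By (12) and $\omega^\alpha=4/L$,
$$f\le\frac{\theta Y}{BL},\qquad f^\alpha(t_{j+1}-t_j)\le\frac{c_2D}L .\tag{17}$$

*Step 1: all inputs stay below $f$.* Let $t$ lie in phase $j$, and suppose that $\max_l|F_l|\le f$ on $[t_j,t)$. This is vacuous for $t=t_j$. By (a)–(c) and (15)–(17), at time $t$,
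$$|X_j|\le\tfrac32Y,\qquad |X_l|\le\frac{\theta Y}L\ \ (l<j),\qquad |X_l|\le c_3B^{j-l}Y\ \ (l>j).\tag{18}$$

In any $F_l$, the blocks before $j$ therefore contribute at most $2\theta q\omega Y$. By (11), the blocks after $j$ contribute at most $\theta q\omega Y$. For block $j$ itself,
$$|\sqrt{n_j}\,b_j-X_j|\le2\lambda\sqrt{n_j}\le\theta D_0\rho_j\le\theta Y .$$
Consequently, for every $l$,
$$|F_l-W_{lj}X_j|\le4\theta q\omega Y .\tag{19}$$
This gives $|F_l(t)|\le\frac52q\omega Y<f$. By continuity, the bound $|F_l|\le f$ holds throughout the phase, and so do (18) and (19). Claim (c) for $j+1$ now follows from (15) and (17).

*Step 2: the blocks up to $j$ discharge.* For $l\le j$ we have $\rho_l\ge\rho_j$ and $|X_l(t_j)|\le\frac32Y$. By (15), $|X_l|$ is at most $f$ after a time of at most
$$\frac{(3Y/2)^{1-\alpha}}{(1-\alpha)\rho_j}\le t_{j+1}-t_j .$$
Thus $|X_l(t_{j+1})|\le f\le\theta Y_{j+1}/L$, which is (b) for $j+1$.

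*Step 3: the effect on later blocks.* By (14),
$$g_j-d_j(t_{j+1})=\int_{t_j}^{t_{j+1}}[X_j-F_j]^\alpha\,dt .$$
Here $|d_j(t_{j+1})|\le\theta D$ and $|F_j|\le\theta Y$. So (3) gives
$$\Big|\int_{t_j}^{t_{j+1}}[X_j]^\alpha dt-g_j\Big|\le3c_1\theta^\alpha D .$$

For $l>j$, (3), (18) and (19) give
$$\big|\dot d_l-[W_{lj}]^\alpha[X_j]^\alpha\big|\le2(4\theta q\omega Y)^\alpha+2(c_3B^{j-l}Y)^\alpha .$$
We integrate over the phase and use $|W_{lj}|^\alpha\le4q/L$. The terms containing $\theta^\alpha$ total at most $44qc_1\theta^\alpha D/L$, and $44qc_1\le c_4$. Therefore
$$\big|d_l(t_{j+1})-d_l(t_j)-[W_{lj}]^\alpha g_j\big|\le c_4\Big(\frac{\theta^\alpha}L+B^{-\alpha(l-j)}\Big)D_{m(j)} .\tag{20}$$

*Step 4: summing the pushes.* Estimate (20) holds for every earlier phase as well. Take $l=j+1$ and $m=m(l)$, and sum over the phases $0,\dots,j$. By (16) and (11),
$$\Big|g_l-d_l(0)-\sum_{i<l}[W_{li}]^\alpha g_i\Big|\le c_4\Big(2\theta^\alpha+\frac1{B^\alpha-1}\Big)D_m\le\frac{D_m}4 .$$

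If $m=0$, the sum vanishes and $d_l(0)=D_0$, so (a) holds for $l$.

If $m\ge1$, then $d_l(0)=0$, and the sum equals $\frac4L\sum_i[H_{li}]^\alpha g_i$. Here $i$ runs over layer $m-1$, and the indices of $H$ are read modulo $L$. At most $L/q$ of the entries $H_{li}$ differ from $1$, and these equal $1-q$. So the sum differs from $D_m$ by at most
$$\frac4L\cdot\frac Lq\cdot2q^\alpha\cdot\frac32D_{m-1}\le\frac{D_{m-1}}2\le\frac{D_m}4 .$$
This proves (a) for $j+1$ and completes the induction. ∎

*Proof of the lower bounds in Theorem 1.* Put $\zeta=\log2/(L\log\Lambda)$. By (13), $\zeta\ge\delta^\sigma/C$.

For $s\ge\Lambda^L$, take the largest $\ell$ with $\Lambda^{(\ell+1)L}\le s$. The instance then has at most $s$ nodes, and $\Lambda^{\ell L}\ge s\Lambda^{-2L}$. By Lemma 4,
$$D_\ell\ge2^\ell D_0=(\Lambda^{\ell L})^{\alpha/2+\zeta}\ge(s\Lambda^{-2L})^{\alpha/2+\zeta}.$$
The last block is a single node, and its error at time $t_J$ is $g_J\ge D_\ell/2$. This proves the bound on $\mathcal A_\varphi$. It also shows that
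$$t_f\ge t_J-t_{J-1}=c_1B^{-\alpha}D_\ell^{1-\alpha}\ge c'\,s^{\gamma+(1-\alpha)\zeta}.$$

For $s<\Lambda^L$, a single node with $u^*=1$ gives $\mathcal T_\varphi\ge1$ and $\mathcal A_\varphi\ge1$. This suffices after decreasing $c'$. ∎

## IV. DISCUSSIONS

*Comparison with the LCA.* For $\varphi(r)=r$, Lemma 1 gives $\|a(t)-a^*\|_2\le\sqrt s\,\exp(-t/8)$. In Example 1, the finite-time network keeps an output error larger than one for a time of order $s^\gamma$. For large $s$ it is therefore slower than the LCA on that instance, at any fixed accuracy. The exponent $\gamma$ is largest at $\alpha=1/2$. Even there it is only $1/8$, so the effect can be hard to see at small sizes.

*Other settings.* The slow instances can be made underdetermined. Take the direct sum of $\Phi$ with a wide RIP matrix whose measurements are zero; the added nodes stay at rest.

Theorem 1 also holds for the Powerball flow $\dot z=-[Gz]^\alpha$ on $\mathbb R^s$, with $G$ symmetric, $\|G-I\|_2\le\delta$ and $\|z(0)\|_\infty\le1$. For the upper bounds, take $w=|z|$ and let $K$ contain all indices. For the lower bounds, take $b_j=z_j$ in Section III-D. For these quadratics, this improves on the dimension dependence of [8, Prop. 1].

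*Earlier ideas.* Controlling the active set through the largest nodes is due to Balavoine, Rozell and Romberg [2]. Inequality (7) is a dissipation inequality of the kind used in small-gain arguments; see [9] for homogeneous systems and [10] for finite-time stability of infinite networks. Large transients in cascades are known as peaking [11]. Widely separated time scales are used in [12] to bound the length of gradient trajectories from below. The new ingredients here are the Lyapunov function of Lemma 2 and the signed cascade of Lemma 4.

*Scope.* The results concern the worst case over RIP dictionaries, with $\delta\le1/2$ and a start from rest. The lower bounds say nothing about a typical random dictionary. The constants are not optimized, and the coefficient of $\delta^\sigma$ is not identified.

## V. EXTENSION TO ARBITRARY COMPONENTWISE LAWS

The polynomial delay arises because $[r]^\alpha$ is weak for large $r$. Standard remedies in control add a linear term [13] or a superlinear term [14]. Theorem 2 shows that, for powers up to two, these reduce the growth to $\log s$, and that no law does better.

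*Proof of Theorem 2.* For the upper bound, note that $\varphi(v)\ge v$ for $v\ge0$. Hence $Q\le R^2/2$ and $Q(0)\le s$. By (5), $\dot Q\le-Q/4$, so $Q(4\log s)\le1$. Now apply (6).

For the lower bound, let $\Lambda=\lceil(32/\delta)^2\rceil\le(33/\delta)^2$ and $J=\lfloor\log s/\log\Lambda\rfloor$. Use the block dictionary with
$$n_j=\Lambda^{J-j},\qquad W_{j,j\pm1}=\delta/2,\qquad \xi=(1,0,\dots,0),\qquad \lambda=1/16,$$
and all other entries of $W$ zero. Put $v=\varphi(1)$ and $h=1/(2v)$. By Lemma 3, $z_j\ge0$, and $\dot z_j\ge-v$ whenever $z_j\le1$. We claim that
$$z_j\ge1/4\quad\text{on }[\,jh/2,\ jh/2+h\,].$$

For $j=0$, this follows from $z_0(t)\ge1-vt$. Assume the claim for $j-1$, and put $t'=(j-1)h/2$. On $[t',t'+h]$ we have $b_{j-1}\ge1/8$, so the sum in (10) is at least $\delta\sqrt\Lambda/16\ge2$. On this interval, therefore, $\dot z_j\ge v$ whenever $z_j\le1$. For $0\le t\le h$ we obtain
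$$z_j(t'+t)\ge vt,\qquad z_j(t'+h+t)\ge\tfrac12-vt .$$
These two bounds give the claim for $j$.

Taking $j=J$ yields $t_f\ge(J+2)/(4v)\ge\log s/(4v\log\Lambda)$, which implies the stated bound. ∎

A network of the form (2) may have a settling time that is bounded over all initial states. By Theorem 2, for a fixed law that bound cannot also be uniform in $s$. The systems in [5], [6] are not of the form (2), since they rescale the vector field by a norm of the whole residual.

## VI. CONCLUSION

Under the RIP, the worst-case settling time of the finite-time LCA grows with the sparsity with exponent $\alpha(1-\alpha)/2+\Theta(\delta^{2\alpha/(2-\alpha)})$. The first term comes from one overshoot, and the second from overshoots that reinforce each other across many scales. Adding a linear term reduces the growth to $\log s$, which is optimal among componentwise laws. The coefficient of the second term and the growth rate for random dictionaries remain open.

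## APPENDIX

The first lemma is the standard character-sum bound for incidences between points and hyperplanes.

**Lemma 5.** *Let $q$ be prime and $L=q^\nu$ with $\nu\ge1$. There is a symmetric $L\times L$ matrix $H$ with entries in $\{1,1-q\}$, at most $L/q$ negative entries per row, and $\|H\|_2\le q\sqrt L$.*

*Proof.* For $v,v'\in\mathbb F_q^\nu$, let $H_{vv'}=1-q$ if $v\cdot v'=1$, and $H_{vv'}=1$ otherwise. For fixed $v$, the equation $v\cdot v'=1$ has at most $L/q$ solutions. With $\chi(n)=\exp(2\pi\mathrm in/q)$,
$$H_{vv'}=-\sum_{n=1}^{q-1}\chi(-n)\,\chi(n\,v\cdot v').$$
Each of the $q-1$ matrices $(\chi(n\,v\cdot v'))_{v,v'}$ is $\sqrt L$ times a unitary matrix. ∎

**Lemma 6.** *Let $y=\Phi x+\varepsilon$, where $x$ is $s_0$-sparse and $\|\Phi^T\varepsilon\|_\infty\le\lambda/4$. Suppose that $\Phi$ satisfies the RIP of order $3s_0$ with constant $1/9$. Then (2) has an equilibrium with $|u_i^*|>\lambda/2$ for at most $2s_0$ indices.*

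*Proof.* Write $u=x+\Phi^T\varepsilon+v$. Equilibria correspond to fixed points of the continuous map
$$v\mapsto-(\Phi^T\Phi-I)(T_\lambda(u)-x).$$
Let $\mathcal C$ be the compact convex set of vectors $v$ whose $s_0$ largest entries in modulus have Euclidean norm at most $\lambda\sqrt{s_0}/4$.

For $v\in\mathcal C$, let $S'$ consist of these $s_0$ indices and the support of $x$. Off $S'$ we have $|v_i|\le\lambda/4$, and hence $|u_i|\le\lambda/2$. So $T_\lambda(u)-x$ is supported on $S'$ and has norm at most $\frac32\lambda\sqrt{2s_0}$. Since $\frac19\cdot\frac32\sqrt2<\frac14$, the RIP shows that the map sends $\mathcal C$ into itself. Brouwer's theorem gives a fixed point in $\mathcal C$. ∎

## REFERENCES

[1] C. J. Rozell, D. H. Johnson, R. G. Baraniuk, and B. A. Olshausen, "Sparse coding via thresholding and local competition in neural circuits," *Neural Computation*, vol. 20, 2008.

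[2] A. Balavoine, C. J. Rozell, and J. Romberg, "Convergence speed of a dynamical system for sparse recovery," *IEEE Trans. Signal Processing*, vol. 61, 2013.

[3] L. Yu, G. Zheng, and J.-P. Barbot, "Dynamical sparse recovery with finite-time convergence," *IEEE Trans. Signal Processing*, vol. 65, 2017. Equation numbers refer to hal-01649419.

[4] J. Ren et al., "Dynamical sparse signal recovery with fixed-time convergence," *Signal Processing*, 2019, hal-02406715.

[5] K. Garg and M. Baranwal, "CAPPA: Continuous-time accelerated proximal point algorithm for sparse recovery," arXiv:2006.02537, 2020.

[6] L. Wu, Y. Che, W. G. Y. Tan, E. Iliakis, R. D. Braatz, and J. Drgoňa, "Fixed-time-stable ODE representation of Lasso," arXiv:2604.02069, 2026.

[7] S. P. Bhat and D. S. Bernstein, "Finite-time stability of continuous autonomous systems," *SIAM J. Control and Optimization*, vol. 38, 2000.

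[8] Y. Yuan, M. Li, J. Liu, and C. Tomlin, "On the Powerball method for optimization," arXiv:1603.07421.

[9] D. Zhang, J. A. Moreno, and J. Reger, "Homogeneous $L_p$-stability for homogeneous systems," *IEEE Access*, vol. 10, 2022.

[10] S. S. Pavlichkov, "A small gain theorem for finite-time input-to-state stability of infinite networks and its applications," *Visnyk of V. N. Karazin Kharkiv National University, Ser. Mathematics, Applied Mathematics and Mechanics*, vol. 94, 2021.

[11] H. J. Sussmann and P. V. Kokotović, "The peaking phenomenon and the global stabilization of nonlinear systems," *IEEE Trans. Automatic Control*, vol. 36, 1991.

[12] C. Gupta, S. Balakrishnan, and A. Ramdas, "Path length bounds for gradient descent and flow," arXiv:1908.01089.

[13] X. Yu and Z. Man, "Fast terminal sliding-mode control design for nonlinear dynamical systems," *IEEE Trans. Circuits and Systems I*, vol. 49, 2002.

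[14] A. Polyakov, "Nonlinear feedback design for fixed-time stabilization of linear control systems," *IEEE Trans. Automatic Control*, vol. 57, 2012.
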